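\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ft}{\mathcal{F}_\tau}
\newcommand{\BTS}{\texttt{Beta-SWTS}}
\newcommand{\GTS}{\texttt{$\gamma$-SWGTS}}

\begin{document}

\title{A Short Regret Analysis of Sliding-Window Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Sliding-window Thompson sampling} follows a changing bandit by building its posteriors from the last $\tau$ rounds only. Fiandri, Metelli, and Trov\`o gave regret bounds for its Beta and Gaussian versions that allow the mean rewards to evolve arbitrarily. We prove both bounds by one short, self-contained argument. A ratio of posterior densities is a likelihood ratio, and the ratios we need are supermartingales. From this fact the bounds follow by optional stopping and the inequalities of Markov and Cauchy--Schwarz, with no estimate of a binomial, Beta, or Gaussian tail. The argument gives explicit constants and an explicit dependence on the number of arms. It also avoids a conditioning step of the original proof that fails under adaptive sampling.
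\end{abstract}

\section{Introduction}

In a \emph{multi-armed bandit}, a learner repeatedly pulls one of $K$ arms and sees only the reward of that arm. When the mean rewards change with time, old observations can mislead, and a common remedy is to keep only those in a \emph{sliding window} of $\tau$ rounds. Trov\`o et al.~\cite{trovo} combined this device with \emph{Thompson sampling} (TS)~\cite{thompson}. Fiandri, Metelli, and Trov\`o~\cite{fmt} then gave bounds for arbitrary sequences of means: apart from a term counting the \emph{unlearnable} rounds, an arm is wrongly pulled $O(\ln(\tau)/\Delta_\tau^2)$ times per window, where $\Delta_\tau$ is a windowed gap.

The hard part of such a result is to show that unlucky rewards do not keep the best arm out of play for long. The analysis in~\cite{fmt} does this by estimating $\E[1/p]$, where $p$ is the posterior probability that the sample of the best arm clears a threshold. For Beta posteriors, it combines the binomial estimates of~\cite{ag}, a comparison of Poisson-binomial and binomial laws from~\cite{rising}, and a peeling argument. For Gaussian posteriors, it gives a second proof based on anti-concentration.

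\medskip
\noindent\textbf{Original Contributions.} We replace both proofs with three short lemmas that cover the two algorithms at once and use no result from the bandit literature. The key step is a \emph{second-moment} bound on the number of rounds of a window in which the best arm is held back. The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:related} reviews earlier analyses and credits the ideas we borrow.
\item Sections~\ref{sec:problem} and~\ref{sec:alg} recall the model and put the two algorithms in a common form.
\item Section~\ref{sec:general} states the two general theorems of~\cite{fmt} and an explicit bound that implies them.
\item Section~\ref{sec:special} recovers the bounds for abrupt and smooth changes.
\end{itemize}
Appendices~\ref{apx:lemmas} and~\ref{apx:proofs} contain the whole proof. Appendix~\ref{apx:gap}, which the proof does not use, examines the conditioning step of~\cite{fmt}.

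\section{Related Works}\label{sec:related}

\subsection{Thompson Sampling}
We use three ideas from the stationary theory. Agrawal and Goyal~\cite{ag} charge the probability of a suboptimal pull to the probability of an optimal one. Kaufmann et al.~\cite{kkm} show that the best arm is rarely neglected for long, because each competitor becomes well estimated after a few pulls. Jin et al.~\cite{jin} first discard underestimates that exceed a margin depending on the sample size, and obtain bounds with $\ln(T\Delta^2)$ in place of $\ln T$.

Treating a posterior probability as a ratio of integrated likelihoods, and bounding the denominator by convexity, is classical in Bayesian asymptotics~\cite{ggv}; see~\cite{korda} for a related treatment of TS. Averaging likelihood-ratio supermartingales is the method of mixtures~\cite{robbins}, whose link with posterior densities is used in~\cite{wsr}. Our use of Cauchy--Schwarz to separate a per-round ratio from a total budget resembles that in~\cite{rvr}.

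\subsection{Non-Stationary Bandits}
Sliding-window index policies are analyzed in~\cite{gm,cp}, and the counting fact (F1) below comes from these works. The first analysis of sliding-window TS~\cite{trovo} needs the best arm to be pulled often in most windows. As observed in~\cite{fmt}, it derives this from a counting lemma that does not apply. Appendix~\ref{apx:proofs} returns to that plan and supplies an argument for it. Qi et al.\ study Gaussian TS with discounting~\cite{qi23}, by extending the estimate of $\E[1/p]$ from~\cite{ag}, and with discounting or a window in piecewise-constant environments~\cite{qi25}. The closest work is~\cite{fmt}, to which the definitions and the first two theorems of Section~\ref{sec:general} are due. We know of no other proof of those theorems.

\section{Problem Definition}\label{sec:problem}

Write $[n]=\{1,\dots,n\}$. There are $K\ge2$ arms. In round $t\in[T]$, the learner pulls an arm $I_t$ and observes $X_{I_t,t}$. Each reward $X_{i,t}$ has a deterministic mean $\mu_{i,t}$, and is independent of the earlier rounds and of the learner's randomization. One of the following is assumed.

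\begin{ass}[Bernoulli rewards]\label{ass:be}
Every $X_{i,t}$ takes values in $\{0,1\}$.
\end{ass}

\begin{ass}[Subgaussian rewards]\label{ass:sg}
$\E[e^{a(X_{i,t}-\mu_{i,t})}]\le e^{a^2\lambda^2/2}$ for all $i$, $t$, and $a\in\mathbb{R}$.
\end{ass}

Fix $i^*(t)\in\arg\max_i\mu_{i,t}$ and let $N_{i,T}=\sum_{t=1}^T\ind\{I_t=i\ne i^*(t)\}$. The dynamic regret is at most $\sum_i\E[N_{i,T}]$ times the largest gap, so we bound the quantities $\E[N_{i,T}]$.

\section{Algorithms}\label{sec:alg}

Fix $\tau\in[T]$. The window of round $t$ is $W_t=\{s\ge1: t-\tau\le s<t\}$. Let $n_{j,t}$ be the number of pulls of arm $j$ in $W_t$, and $Y_{j,t}$ the sum of their rewards. Both algorithms draw independent samples $\theta_{1,t},\dots,\theta_{K,t}$ and pull an arm with the largest one.
\begin{itemize}
\item \BTS{} draws $\theta_{j,t}\sim\mathrm{Beta}(1+Y_{j,t},\,1+n_{j,t}-Y_{j,t})$. For this algorithm we set $\gamma=1$.
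\item \GTS{} draws $\theta_{j,t}\sim\mathcal{N}\big(Y_{j,t}/n_{j,t},\,1/(\gamma n_{j,t})\big)$. It starts by pulling each arm once, and later pulls an arm with $n_{j,t}=0$ whenever there is one. We call these rounds \emph{forced}; no samples are drawn in them.
\end{itemize}
In both cases, given the past, $\theta_{j,t}$ has a density on a set $\Theta$ proportional to
\begin{equation}\label{eq:post}
v\mapsto\prod_{s\in W_t:\,I_s=j}\ell(v,X_{j,s}),
\qquad
\begin{cases}
\Theta=(0,1),\quad \ell(v,X)=v^X(1-v)^{1-X}&\text{for \BTS},\\
\Theta=\mathbb{R},\quad \ell(v,X)=e^{-\gamma(X-v)^2/2}&\text{for \GTS}.
\end{cases}
\end{equation}

\section{Regret Analysis for the General Non-Stationary Environment}\label{sec:general}

\begin{definition}[Learnable rounds and gap, \cite{fmt}]
Let
\[
d_t=\min_{s\in W_t}\mu_{i^*(t),s}-\max_{j\ne i^*(t)}\max_{s\in W_t}\mu_{j,s},\qquad d_1=+\infty.
\]
The \emph{unlearnable set} $\Ft\subseteq[T]$ is any fixed set containing all $t$ with $d_t\le0$. The other rounds are \emph{learnable}, and $\Delta_\tau=\min_{t\notin\Ft}d_t$.
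\end{definition}

We assume that some round $t\ge2$ is learnable, since otherwise $N_{i,T}\le|\Ft|+1$. The main results of~\cite{fmt} are the following.\footnote{The proofs in~\cite{fmt} take $e\le\tau\le T$. Some such range is needed: on a stationary instance, the right-hand side of Theorem~\ref{thm:beta} vanishes at $\tau=1$ and as $\tau\to\infty$.} As in the regret bounds of that paper, $O(\cdot)$ treats $K$ as a constant.

\begin{theorem}[\BTS]\label{thm:beta}
Under Assumption~\ref{ass:be}, for $\tau\ge2$ and every arm $i$,
\[
\E[N_{i,T}]=O\left(|\Ft|+\frac{T\ln\tau}{\Delta_\tau^2\tau}\right).
\]
\end{theorem}

\begin{theorem}[\GTS]\label{thm:gauss}
Under Assumption~\ref{ass:sg}, for $0<\gamma\le\min\{1/(4\lambda^2),1\}$ and every arm $i$,
\[
\E[N_{i,T}]=O\left(|\Ft|+\frac{T\ln(\tau\Delta_\tau^2+e^6)}{\gamma\Delta_\tau^2\tau}+\frac T\tau\right).
\]
\end{theorem}

We obtain both from one explicit statement.

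\begin{theorem}[Explicit bound]\label{thm:main}
Consider \BTS{} under Assumption~\ref{ass:be}, or \GTS{} with $\gamma\lambda^2\le1$ under Assumption~\ref{ass:sg}. Let $0<\Delta\le\Delta_\tau$ and
\[
m=\left\lceil\frac{36\ln(\gamma\tau\Delta^2+e^6)}{\gamma\Delta^2}\right\rceil .
\]
Then, for all $K$ and all $\tau\in[T]$,
\begin{equation}\label{eq:total}
\sum_{i=1}^K\E[N_{i,T}]\le5|\Ft|+(4K+1000)\frac{mT}{\tau}.
\end{equation}
If $\tau\ge4Km$, then also, for every arm $i$,
\begin{equation}\label{eq:arm}
\E[N_{i,T}]\le5|\Ft|+1000\,\frac{mT}{\tau}.
\end{equation}
\end{theorem}

This allows a wider range of $\gamma$ than Theorem~\ref{thm:gauss}, and replaces $\ln\tau$ by $\ln(\tau\Delta_\tau^2+e^6)$ in Theorem~\ref{thm:beta}.

\emph{Dependence on $K$.} One could also read Theorems~\ref{thm:beta} and~\ref{thm:gauss} with constants independent of $K$. Equation~\eqref{eq:total} gives the sum of that reading over the arms for every window, and~\eqref{eq:arm} gives it arm by arm for $\tau\ge4Km$. For shorter windows our per-arm constant is $O(K)$, and we do not claim one independent of $K$. In that range the summed bound is at least of order $T$ under either reading.

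\emph{Idea of the proof.} Place a level in the middle of the gap. A suboptimal arm with $m$ observations rarely samples above it, so the rounds that matter are the \emph{stalls}, in which all samples fall below the level and the best arm has fewer than $m$ observations. A stall in round $t>\tau$ thus means that the best arm was hardly pulled in $W_t$. Barring rare events, a constant fraction of $W_t$ then consists of unlearnable rounds or of stalls. But the number of stalls in a window has second moment $O(m\tau)$, so it is of order $\tau$ only with probability $O(m/\tau)$. This is the required bound per round.

\section{Regret Analysis for Abruptly and Smoothly Changing Environments}\label{sec:special}

The special cases in~\cite{fmt} follow from Theorem~\ref{thm:main} with the choices of $\Ft$ made there.

\emph{Abrupt changes.} Suppose that $\Upsilon_T$ breakpoints cut $[T]$ into phases, and that in each phase the smallest mean of one arm exceeds all the means of the others by at least $\Delta$. Let $\Ft$ consist of the $\tau$ rounds starting at each breakpoint. Then $\E[N_{i,T}]=O(\Upsilon_T\tau+mT/\tau)$.

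\emph{Smooth changes.} Suppose that $|\mu_{i,t}-\mu_{i,s}|\le\sigma|t-s|$, and that at most $FT^\beta$ rounds have two means closer than some $\Delta'>2\sigma\tau$. Let $\Ft$ consist of these rounds and take $\Delta=\Delta'-2\sigma\tau$. Then $\E[N_{i,T}]=O(FT^\beta+mT/\tau)$.

\section{Conclusions}

The general bounds for sliding-window TS follow from a one-step likelihood inequality, Equation~\eqref{eq:step}, and a second-moment estimate. The law of the rewards in a window is never computed, so changing means and adaptive sample sizes need no separate treatment. We leave open whether~\eqref{eq:arm} holds, with some absolute constant, when $\tau<4Km$.

\appendices

\section{Additional Lemmas}\label{apx:lemmas}

We work under the hypotheses of Theorem~\ref{thm:main}. Let $\mathcal{H}_t$ be generated by the samples, pulls, and observed rewards before round $t$. Write $\Prob_t=\Prob(\,\cdot\mid\mathcal{H}_t)$ and $\mathcal{G}_t=\sigma(\mathcal{H}_t,I_t)$. A \emph{block} is a set of at most $\tau$ consecutive rounds. The pull of round $t$ is \emph{early} if $n_{I_t,t}<m$; in particular, forced pulls are early. Two facts are immediate from the definitions.
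\begin{itemize}
\item[(F1)] At the $(k+1)$-th pull of arm $j$ in a block, $n_{j,t}\ge k$. So each arm has at most $m$ early pulls in a block.
\item[(F2)] If $t$ is learnable, then $i^*(s)=i^*(t)$ for all $s\in W_t$. So the learnable rounds of a block share their optimal arm.
\end{itemize}

Put $\delta=\Delta/2$. For each learnable $t$, fix a \emph{level} $y_t$ such that
\begin{equation}\label{eq:level}
\mu_{i^*(t),s}\ge y_t+\delta\quad\text{and}\quad\mu_{j,s}\le y_t-\delta\qquad\text{for all }s\in W_t,\ j\ne i^*(t).
\end{equation}
The windows of the rounds $t\le\tau$ are nested, so by (F2) we can give all the learnable ones the level of the last of them. If that is round $1$, take $y_1=1/2$. In the Bernoulli case, $y_t\pm\delta\in[0,1]$.

We measure samples in units of $\delta$, downward for the optimal arm and upward for the others:
\[
v_{j,t}(x)=\begin{cases}y_t+\delta-x\delta&\text{if }j=i^*(t),\\ y_t-\delta+x\delta&\text{otherwise.}\end{cases}
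\]

\begin{definition}[Errors, outliers, and stalls]
In a learnable, unforced round $t$, the \emph{error} $\xi_{j,t}$ is defined by $\theta_{j,t}=v_{j,t}(\xi_{j,t})$. Thus $\xi_{j,t}<1$ means that the sample is on the correct side of the level. The sample is an \emph{outlier} if
\[
\xi_{j,t}\ge1\quad\text{and}\quad n_{j,t}\,\xi_{j,t}^{3/2}\ge m .
\]
The round is a \emph{stall} if all $K$ samples are below $y_t$ and that of $i^*(t)$ is not an outlier.
\end{definition}

Let $\rho_{j,t}$ be the density of $\xi_{j,t}$ given $\mathcal{H}_t$, with $\rho_{j,t}=0$ in forced rounds. For $0<u<x$ and $r\in[T]$, define
\[
\Lambda_{j,t}^r(x,u)=\prod_{s\in W_t:\ s<r,\ I_s=j}\frac{\ell(v_{j,t}(x),X_{j,s})}{\ell(v_{j,t}(u),X_{j,s})}
\]
if $v_{j,t}(x)\in\Theta$, in which case $v_{j,t}(u)\in\Theta$ too. Otherwise set $\Lambda_{j,t}^r(x,u)=0$. This is the likelihood ratio of the part of the fixed window $W_t$ that precedes round $r$. It is $\mathcal{H}_r$-measurable, and does not change after $r=t$.

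\begin{lemma}[Likelihood ratios]\label{lem:lr}
Fix a learnable $t$ and an arm $j$, and drop the subscripts $j,t$. For $0<u<x$:
\begin{itemize}
\item[(a)] $(\Lambda^r(x,u))_r$ is a nonnegative $(\mathcal{G}_r)$-supermartingale with $\Lambda^1(x,u)\le1$;
\item[(b)] $\E\big[\Lambda^t(x,u)\,e^{\gamma\delta^2u(x-u)n}\big]\le1$;
\item[(c)] if round $t$ is unforced, then for every interval $A\subseteq(0,x)$ of length $|A|>0$,
\[
\rho(x)\le\frac{\Prob_t(\xi\in A)}{|A|^2}\int_A\Lambda^t(x,u)\,du .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ be a reward with mean $\mu$, and let $v,w\in\Theta$ with $w$ between $v$ and $\mu$. Then
\begin{equation}\label{eq:step}
\E\left[\frac{\ell(v,X)}{\ell(w,X)}\right]\le e^{-\gamma(w-v)(\mu-w)} .
\end{equation}
Indeed, for \BTS{} the left-hand side is
\[
\mu\frac vw+(1-\mu)\frac{1-v}{1-w}=1-\frac{(w-v)(\mu-w)}{w(1-w)}\le1-(w-v)(\mu-w).
\]
For \GTS{} it is
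\[
e^{-\gamma(w-v)(\mu-w)}\;e^{-\gamma(w-v)^2/2}\;\E\big[e^{-\gamma(w-v)(X-\mu)}\big],
\]
and the last two factors have product at most $1$ because $\gamma\lambda^2\le1$.

By~\eqref{eq:level} and~\eqref{eq:step}, the factor that a pull of $j$ in round $s\in W_t$ contributes to $\Lambda$ has mean at most $e^{-\gamma\delta^2u(x-u)}$ given $\mathcal{G}_s$. This proves (a). The product remains a supermartingale when each factor is multiplied by $e^{\gamma\delta^2u(x-u)}$, which proves (b).

For (c), we may assume $\rho(x)>0$. Then $\Lambda^t(x,u)=\rho(x)/\rho(u)$ by~\eqref{eq:post}, and the claim is the Cauchy--Schwarz inequality $|A|^2\le\int_A\rho\cdot\int_A1/\rho$.
\end{proof}

\begin{lemma}[Outliers]\label{lem:out}
For every learnable $t$ and every arm $j$, the probability that $\theta_{j,t}$ is an outlier is at most $(m/\tau)^2$.
\end{lemma}

\begin{proof}
Let $c=2\gamma\delta^2m/9$, so that $c\ge2\ln(\gamma\tau\Delta^2+e^6)\ge12$. Apply Lemma~\ref{lem:lr}(c) with $A=(x/3,2x/3)$, on which $u(x-u)\ge2x^2/9$, and then Lemma~\ref{lem:lr}(b):
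\[
\E\big[\rho(x)\ind\{nx^{3/2}\ge m\}\big]
\le\frac9{x^2}\int_A\E\big[\Lambda^t(x,u)\ind\{nx^{3/2}\ge m\}\big]\,du
\le\frac3x\,e^{-c\sqrt x}.
\]
Integrating over $x\ge1$, where $3/x\le3/\sqrt x$, bounds the probability by $6e^{-c}/c\le(\gamma\tau\Delta^2)^{-2}\le(m/\tau)^2$.
\end{proof}

\begin{lemma}[Stalls]\label{lem:stall}
Let $S(J)$ be the number of stalls in a set of rounds $J$. Then $\E[S(J)^2]\le57m\tau$ for every block $J$, and $\E[S([\tau])]\le28m$.
\end{lemma}

\begin{proof}
All sums over $t$ or $r$ below run over the learnable rounds of $J$, and $*$ denotes their common optimal arm. Define
\[
g(n)=\Big(\frac{m}{\max\{n,1\}}\Big)^{5/6}\ind\{n<m\},\qquad
z_r=g(n_{*,r})\,\Prob_r(I_r=*),\qquad
M_t^r=\int_1^\infty\!\!\int_0^1x^{-5/4}\Lambda_{*,t}^r(x,u)\,du\,dx .
\]
The function $g$ is nonincreasing, and $\sum_{k\ge0}g(k)\le m^{5/6}+\int_0^m(m/k)^{5/6}\,dk\le7m$. By Lemma~\ref{lem:lr}(a), $(M_t^r)_r$ is a nonnegative supermartingale with $M_t^1\le4$.

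\emph{Step 1: charging a stall to a pull of $*$.} Let $q_t=\Prob_t(t\text{ is a stall})$. We claim that
\begin{equation}\label{eq:charge}
q_t\le M_t^t\,z_t .
\end{equation}
We may assume that $t$ is unforced. In a stall, $\xi_{*,t}>1$ and $\max\{n_{*,t},1\}\,\xi_{*,t}^{3/2}<m$. For $n_{*,t}\ge1$ this is the definition. The case $n_{*,t}=0$ arises only for \BTS, where $\xi_{*,t}\le1/\delta$ and so $\xi_{*,t}^{3/2}\le\delta^{-2}<m$. Hence a stall implies $g(n_{*,t})\,\xi_{*,t}^{-5/4}\ge1$.

Let $b$ be the $\Prob_t$-probability that the samples of all the other arms are below $y_t$. By the independence of the samples and Lemma~\ref{lem:lr}(c) with $A=(0,1)$,
\[
q_t\le b\,g(n_{*,t})\int_1^\infty x^{-5/4}\rho_{*,t}(x)\,dx\le b\,\Prob_t(0<\xi_{*,t}<1)\,g(n_{*,t})\,M_t^t .
\]
If $\xi_{*,t}<1$ and the other samples are below $y_t$, then $*$ is pulled. Thus $b\,\Prob_t(0<\xi_{*,t}<1)\le\Prob_t(I_t=*)$, which proves~\eqref{eq:charge}.

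\emph{Step 2: optional stopping.} Let $\sigma_k$ be the round of the $(k+1)$-th pull of $*$ in $J$, or $T$ if there is none. It is a bounded $(\mathcal{G}_r)$-stopping time. Since $M_t^r\,g(n_{*,r})$ is $\mathcal{H}_r$-measurable, (F1) gives, for each fixed learnable $t\in J$,
\begin{equation}\label{eq:budget}
\sum_r\E[M_t^rz_r]
=\E\Big[\sum_rM_t^r\,g(n_{*,r})\ind\{I_r=*\}\Big]
\le\sum_{k\ge0}g(k)\,\E[M_t^{\sigma_k}]\le28m .
\end{equation}
For $J=[\tau]$, let $t$ be its last learnable round. The learnable rounds $r\le t$ share their level and their windows start at round $1$, so $M_r^r=M_t^r$. Then~\eqref{eq:charge} and~\eqref{eq:budget} give $\E[S([\tau])]\le28m$.

\emph{Step 3: the second moment.} For a general block, $q_t\le1$ and~\eqref{eq:charge} give $q_t\le\sqrt{M_t^tz_t}$. Also $\E[M_t^tz_r]\le\E[M_t^rz_r]$ for all $r$: for $r\le t$ this is the supermartingale property, and for $r>t$ we have $M_t^r=M_t^t$. By Cauchy--Schwarz and~\eqref{eq:budget},
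\[
\E\Big[\Big(\sum_tq_t\Big)^2\Big]\le\E\Big[\sum_tM_t^t\sum_rz_r\Big]\le\sum_t\sum_r\E[M_t^rz_r]\le28m\tau .
\]
Finally, $S(J)-\sum_tq_t$ is a sum of at most $\tau$ martingale differences, each of variance at most $1/4$. Therefore $\E[S(J)^2]\le2\cdot28m\tau+2\cdot\tau/4\le57m\tau$.
\end{proof}

\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\tau<4Km$, then~\eqref{eq:total} holds because $\sum_iN_{i,T}\le T$. Assume $\tau\ge4Km$. By Lemma~\ref{lem:out}, a learnable round contains an outlier with probability at most $K(m/\tau)^2\le m/(4\tau)$. We use the following observation twice.
\begin{itemize}
\item[($\star$)] A round with a suboptimal pull is unlearnable, or has an early pull, or contains an outlier, or is a stall.
\end{itemize}
Indeed, suppose that $I_t=j\ne i^*(t)$ and that the first three alternatives fail. Then the round is unforced, $n_{j,t}\ge m$, and $\theta_{j,t}$ is not an outlier, so $\theta_{j,t}<y_t$. As this is the largest sample, the round is a stall.

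We first count the stalls. Let $t>\tau$ be learnable, so that $|W_t|=\tau$ and, by (F2), $i^*(t)$ is optimal throughout $W_t$. If $t$ is a stall, then $i^*(t)$ has fewer than $m$ pulls in $W_t$. By (F1), these pulls and the early pulls of the other arms fill at most $Km\le\tau/4$ rounds of $W_t$. Let $U_t$ be the number of rounds of $W_t$ that contain an outlier. By ($\star$), a stall in round $t$ implies that one of $|\Ft\cap W_t|$, $U_t$, and $S(W_t)$ is at least $\tau/4$. Markov's inequality and Lemma~\ref{lem:stall} yield
\[
\Prob(t\text{ is a stall})\le\frac{4|\Ft\cap W_t|}{\tau}+\frac{4\,\E[U_t]}{\tau}+\frac{16\,\E[S(W_t)^2]}{\tau^2}
\le\frac{4|\Ft\cap W_t|}{\tau}+913\,\frac m\tau .
\]
Each round lies in at most $\tau$ windows. Summing over $t>\tau$ and adding $\E[S([\tau])]\le28m\le28mT/\tau$, we obtain
\[
\E[S([T])]\le4|\Ft|+941\,\frac{mT}{\tau}.
\]

The expected number of rounds that are unlearnable, contain an outlier, or are stalls is therefore at most $5|\Ft|+942\,mT/\tau$. By ($\star$), every other suboptimal pull is early. By (F1), each arm has at most $m\lceil T/\tau\rceil\le2mT/\tau$ early pulls. Adding those of all arms gives~\eqref{eq:total}, and adding those of arm $i$ gives~\eqref{eq:arm}.
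\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:beta} and~\ref{thm:gauss}]
Apply Theorem~\ref{thm:main} with $\Delta=\Delta_\tau$. For \BTS, we have $\gamma=1$ and $\Delta_\tau\le1$, so $m\le37\ln(\tau+e^6)/\Delta_\tau^2=O(\ln(\tau)/\Delta_\tau^2)$ for $\tau\ge2$. For \GTS, we have $\gamma\lambda^2\le1$ and $\gamma\le1$, so $m\le1+36\ln(\tau\Delta_\tau^2+e^6)/(\gamma\Delta_\tau^2)$.
\end{proof}

\section{A Conditioning Step in the Original Analysis}\label{apx:gap}

To bound their term $(\mathcal{S}.2)$, the proofs in~\cite{fmt} condition on $I_t=i^*(t)$, on the number of pulls of $i^*(t)$ in the window, and on the means of those pulls. They then treat the observed rewards as independent with their original laws. However, the pulls depend on the rewards, so this conditioning changes those laws.

For example, run \BTS{} with $\tau\ge3$ on two arms, where $\mu_{1,1}=1/2$, $\mu_{1,t}=3/4$ for $t\ge2$, and $\mu_{2,t}=0$. At $t=3$, condition on $I_3=1$ and on arm $1$ having one pull in the window, of mean $1/2$. This is the event $(I_1,I_2,I_3)=(1,2,1)$. Given $I_1=1$, it has probability $\frac13\cdot\frac56$ if $X_{1,1}=1$, and $\frac23\cdot\frac12$ if $X_{1,1}=0$. The conditional probability of a success is therefore $5/11$ instead of $1/2$, and the conditional mean of $1/p$ is larger than the value computed from the original law. Our proof never conditions on the number of pulls, which enters only through Lemma~\ref{lem:lr}(b) and the optional stopping in~\eqref{eq:budget}.

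\end{document}
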